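# Policy Gradient Based Semi-Markov Decision Problems: A Short Proof of the Approximation Error Bound

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Vien, Lee and Chung [1] stated a spectral bound on the error made by replacing the gradient of the average reward of a semi-Markov decision process (SMDP) with a discounted approximation. We give a short proof from one exact identity and one geometric series. The inequality is false as printed, because it lacks a factor 2 and a factor √K, where K is the number of parameters. We restore these factors, keep the hypotheses, and show by examples that neither factor can be omitted. The same identity gives a corrected version of the χ² bound of [1]. A corrected estimation error bound is also proved.

***key words:*** *semi-Markov decision processes, policy gradient, discounting, approximation and estimation error bounds*

## 1. Introduction

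An SMDP is a controlled Markov chain that stays in each state for a random time. We take states $1,\dots,N$ and finitely many actions. Action $u$ in state $i$ earns reward at rate $r(i,u)$, lasts a mean time $\bar\tau(i,u)$, and leads to state $j$ with probability $p_{ij}(u)$. A policy with parameter $\theta\in\mathbb R^K$ selects this action with probability $\mu(i,u,\theta)$. Put

$$P_{ij}=\sum_u\mu(i,u,\theta)p_{ij}(u),\qquad \bar\tau_i=\sum_u\mu(i,u,\theta)\bar\tau(i,u),$$

$$g_i=\sum_u\mu(i,u,\theta)\,r(i,u)\,\bar\tau(i,u).$$

Let $\pi$ be the stationary distribution of $P$, and let a prime denote transposition. As in Eq. (8) of [1], the objective is

$$J(\theta)=\pi'g. \tag{1}$$

### 1.1 Assumptions

The five assumptions are those of [1].

**Assumption 1:** $0<\bar\tau(i,u)<\nu<\infty$ for all $i,u$.

**Assumption 2:** Every $P(\theta)$ has exactly one recurrent class.

**Assumption 3:** All partial derivatives $\partial\mu(i,u,\theta)/\partial\theta_k$ exist.

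**Assumption 4:** $|r(i,u)|\le C$ for all $i,u$.

**Assumption 5:** $|\partial\mu(i,u,\theta)/\partial\theta_k|\le B\mu(i,u,\theta)$ for all $i,u,k,\theta$.

Let $\mathbf 1$ be the vector of ones. Assumption 2 gives $\pi'=\mathbf 1'(I-P+\mathbf 1\mathbf 1')^{-1}$, so the $K\times N$ matrix $\nabla\pi'$ of partial derivatives exists. By Assumptions 1, 4 and 5, every partial derivative of every $g_i$ has magnitude at most $BC\nu$. Hence

$$\|\pi'\nabla g\|\le\sqrt K\,BC\nu. \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

## 2. Policy Gradient SMDP

Baxter and Bartlett [3], [4] bounded the error of the discounted policy gradient in discrete time, and Kakade [5] studied the same approximation. Cao [6] developed sensitivity formulas for semi-Markov processes. The GSMDP algorithm of [2] adapts the method of [3] to SMDPs, and [1] analyzes its errors.

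For $\beta>0$, set

$$\gamma=e^{-\beta\nu},\qquad E=\operatorname{diag}(e^{-\beta\bar\tau_1},\dots,e^{-\beta\bar\tau_N}),\qquad H=EP.$$

The discounted value and the approximate gradient are

$$J_\beta=g+HJ_\beta=\sum_{t\ge0}H^tg,\qquad \nabla_\beta J=\pi'\nabla g+\pi'(\nabla P)J_\beta. \tag{3}$$

These are Eqs. (A·1) and (9) of [1], on which its approximation analysis rests. That paper also describes $J_\beta$ as a continuous-time integral. The two descriptions differ in general, and with the integral the spectral bound fails for every choice of constants (Example 4 in Appendix D). We therefore use (3).

**Theorem 1:** For every $\beta>0$,

$$\nabla J-\nabla_\beta J=\nabla\pi'(I-E)PJ_\beta. \tag{4}$$

**Proof:** Differentiating $\pi'P=\pi'$ gives $\pi'\nabla P=\nabla\pi'(I-P)$. Since $\nabla J=\pi'\nabla g+\nabla\pi'g$, the left side of (4) is $\nabla\pi'(g-J_\beta+PJ_\beta)$. Now substitute $g-J_\beta=-EPJ_\beta$. □

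When $E$ is a multiple of the identity and $g$ does not depend on $\theta$, this is a rearrangement of Proposition 1 of [3].

## 3. Approximation Error

Let $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_N)$. The bounds of [1] involve the inverse of $\Pi^{1/2}$, so in this section all $\pi_i$ are positive. Write

$$\|f\|_\pi=\|\Pi^{1/2}f\|,\qquad \kappa_2(X)=\|X\|\,\|X^{-1}\|.$$

The chain rule gives $\nabla\pi'=2(\nabla\sqrt{\pi'})\Pi^{1/2}$, and therefore

$$\|\nabla\pi'f\|\le F\|f\|_\pi,\qquad\text{where }F=2\|\nabla\sqrt{\pi'}\|. \tag{5}$$

Theorems 2–4 are numbered like their counterparts in [1]. The first is the main theorem.

**Theorem 2:** Let Assumptions 1–5 hold, with $\nabla J\ne0$. Suppose that $H$ is diagonalizable, as it is when its eigenvalues are distinct. Let the columns of $S$ be a basis of right eigenvectors, and let $\lambda_1$ be an eigenvalue of largest modulus. Then

$$1-\frac{\nabla J\cdot e^{-\beta\nu}\nabla_\beta J}{\|\nabla J\|^2}\le
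\sqrt K\,\frac{(1-e^{-\beta\nu})BC\nu}{\|\nabla J\|}
+2\kappa_2(\Pi^{1/2}S)\frac{\|\nabla\sqrt{\pi'}\|}{\|\nabla J\|}\sqrt{g'\Pi g}\;\frac{1-e^{-\beta\nu}}{1-|\lambda_1|}. \tag{6}$$

The proof is in Appendix A.

The inequality printed in [1] is (6) without the factors $\sqrt K$ and 2, and it is false. Example 1 shows that the order $\sqrt K$ is necessary. Example 2 shows that no constant smaller than 2 will do, even for $K=1$. If $B$ is instead taken to bound the Euclidean norm of $\nabla\mu/\mu$, then $\sqrt K$ drops out of (2) and hence out of (6).

The argument in [1], modeled on [3], uses a lemma on left eigenvectors, a lemma on matrix polynomials, a spectral expansion of $J_\beta$ and the ergodic theorem. Our proof needs none of these. From [3] it retains the weighting by $\Pi^{1/2}$ and the use of the condition number.

The proof also closes a gap. Inequality (A·2) of [1] comes from replacing $E$ by $\gamma I$ inside a product with $\nabla\pi'$, whose entries have both signs. Example 3 shows that the resulting inequality can fail. With (4), the comparison between $E$ and $\gamma I$ is needed only after norms have been taken.

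Every row sum of $H$ is at least $\gamma$, so $|\lambda_1|\ge\gamma$ and the last fraction in (6) is at least 1. Thus Theorem 2 does not say that the error vanishes as $\beta\to0$. For unequal holding times it need not vanish, and for this reason Theorems 1 and 3 of [1] are false in general (Example 3). The next theorem supplies the missing term.

**Definition 1:** For a distribution $p$ on the states, $d_{\chi^2}(p,\pi)^2=\sum_j(p_j-\pi_j)^2/\pi_j$.

**Theorem 3:** Let Assumptions 1–5 hold, and let $p_i^t$ be row $i$ of $P^t$. Suppose that

$$\Big(\sum_i\pi_i\,d_{\chi^2}(p_i^t,\pi)^2\Big)^{1/2}\le ce^{-t/\tau^*}\qquad(t\ge1).$$

Put $\delta=\max_i\bar\tau_i-\min_i\bar\tau_i$. Then

$$\|\nabla J-\nabla_\beta J\|\le F\big[(1-\gamma)c\tau^*(\|g\|_\pi+C\delta)+C\delta\big]. \tag{7}$$

The proof is in Appendix B. For $\delta=0$, combining (7) with (2) and (5) gives

$$\|\nabla J-\gamma\nabla_\beta J\|\le(1-\gamma)\big[\sqrt K\,BC\nu+(1+c\tau^*)F\|g\|_\pi\big].$$

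Since $F\le\|\nabla\pi'\|\,\|\Pi^{-1/2}\|$, this yields the bound of Theorem 3 of [1] for equal holding times, with $\sqrt K$ inserted and $1+c\tau^*$ in place of $c\tau^*$.

## 4. Estimation Error

Let $(x_t,u_t)$ be the state and action at transition $t$. Write

$$r_t=r(x_t,u_t),\qquad \ell_t=\bar\tau(x_t,u_t),\qquad \nabla_t=\frac{\nabla\mu(x_t,u_t,\theta)}{\mu(x_t,u_t,\theta)}.$$

For $1\le k\le\infty$, put

$$\Delta_t^k=\nabla_t\Big(r_t\ell_t+\sum_{j=0}^{k-1}e^{-\beta j}r_{t+1+j}\Big).$$

Every coordinate of this vector has magnitude at most

$$L=BC\Big(\nu+\frac1{1-e^{-\beta}}\Big).$$

For positive phase lengths $n_1,n_2,n_3$, the estimate in Eq. (11) of [1] and its asymptotic value are

$$\Delta=\frac1{n_2}\sum_{t=n_1}^{n_1+n_2-1}\Delta_t^{\,n_1+n_2+n_3-t},\qquad \bar\Delta=\mathbb E_\pi\Delta_0^\infty.$$

Appendix C of [1] writes $\nabla_\beta J$ for $\bar\Delta$. We use a separate symbol because the algorithm discounts per transition, so $\bar\Delta$ need not agree with (3).

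The mixing condition comes from [4] and is not spelled out in [1]. We use it in the following form.

**Definition 2:** Let $S_t^k=(\nabla_t,r_t,\ell_t,\dots,r_{t+k},\ell_{t+k})$. Let $\mathcal F_j$ be generated by the states up to time 0 together with $S_1^k,\dots,S_j^k$. The process is *$\tau^*$-mixing* if, for all $j\ge0$ and $t\ge1$, the law of $S_{j+t}^k$ given $\mathcal F_j$ is almost surely within $\ell^1$ distance $e^{-\lfloor t/\tau^*\rfloor}$ of its stationary law.

**Theorem 4:** Let Assumptions 1–5 hold, and let $S_t^k$ be $\tau^*$-mixing, with integers $1\le s\le n_2$ and $1\le k\le n_3+1$. Put $\eta=se^{-\lfloor n_1/\tau^*\rfloor}+n_2e^{-\lfloor s/\tau^*\rfloor}$. Then, for $\epsilon>0$,

$$\Pr\Big(\|\Delta-\bar\Delta\|_\infty\ge\epsilon+\frac{2BCe^{-\beta k}}{1-e^{-\beta}}\;\Big|\;\mathcal F_0\Big)
\le\frac K2\Big\{\frac{\eta}{\sqrt{n_2s}}+4\exp\Big(-\frac{\epsilon^2n_2}{4L^2s}\Big)\Big\}. \tag{8}$$

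The proof is in Appendix C. It conditions $s$ steps into the past, a standard martingale device (see, for example, [7]), and we claim no novelty for the method.

Inequality (8) implies the next-to-last bound in Appendix C of [1], which has $\eta$ in place of $\eta/\sqrt{n_2s}$ and prefactor $4s$ in place of 4. The final step there removes $\nu$ from $L$. Example 5 shows that this cannot be done.

## 5. Conclusion

The spectral approximation bound follows from the identity (4) and a geometric series, for arbitrary holding times. Its only changes from the printed statement are two factors that counterexamples show to be needed. The χ² bound requires an additional term for unequal holding times, and the estimation bound must depend on their size.

## Appendix A: Proof of Theorem 2

Write $\nabla J-\gamma\nabla_\beta J=(1-\gamma)\nabla J+\gamma(\nabla J-\nabla_\beta J)$. Since $(I-E)P=(E^{-1}-I)H$, Theorem 1 turns this into

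$$\nabla J-\gamma\nabla_\beta J=(1-\gamma)\pi'\nabla g+\nabla\pi'\Big[(1-\gamma)g+\gamma(E^{-1}-I)\sum_{t\ge1}H^tg\Big].$$

The diagonal matrix $\gamma(E^{-1}-I)$ has entries in $[0,1-\gamma]$, because $\gamma\le E_{ii}\le1$. So (2) and (5) give

$$\|\nabla J-\gamma\nabla_\beta J\|\le(1-\gamma)\Big[\sqrt K\,BC\nu+F\sum_{t\ge0}\|H^tg\|_\pi\Big]. \tag{A·1}$$

Write $H=S\Lambda S^{-1}$ with $\Lambda$ diagonal, and put $R=\Pi^{1/2}S$. Then

$$\|H^tg\|_\pi=\|R\Lambda^tR^{-1}\Pi^{1/2}g\|\le\kappa_2(R)\,|\lambda_1|^t\sqrt{g'\Pi g}.$$

All row sums of $H$ are less than 1, so $|\lambda_1|<1$, and the sum in (A·1) is at most $\kappa_2(R)\sqrt{g'\Pi g}/(1-|\lambda_1|)$.

Finally, the left side of (6) equals $\nabla J\cdot(\nabla J-\gamma\nabla_\beta J)/\|\nabla J\|^2$. By Cauchy–Schwarz it is at most $\|\nabla J-\gamma\nabla_\beta J\|/\|\nabla J\|$, and (6) follows. □

## Appendix B: Proof of Theorem 3

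Let $\tau_+=\max_i\bar\tau_i$, $q=e^{-\beta\tau_+}\ge\gamma$ and $h=(E-qI)PJ_\beta$. Concavity of $x\mapsto1-e^{-\beta x}$ gives

$$1-E_{ii}\ge(1-q)\bar\tau_i/\tau_+,\qquad\text{so}\qquad 0\le E_{ii}-q\le(1-q)\delta/\tau_+.$$

At a state $i$ maximizing $|J_\beta(i)|$, Eq. (3) gives $(1-E_{ii})\|J_\beta\|_\infty\le|g_i|\le C\bar\tau_i$. Hence $\|J_\beta\|_\infty\le C\tau_+/(1-q)$, and

$$\|h\|_\pi\le\|h\|_\infty\le C\delta.$$

We have $J_\beta=g+h+qPJ_\beta$ and $(I-E)PJ_\beta=(1-q)PJ_\beta-h$. Since $\nabla\pi'\mathbf 1=0$, Theorem 1 becomes

$$\nabla J-\nabla_\beta J=\nabla\pi'\Big[(1-q)\sum_{t\ge1}q^{t-1}(P^t-\mathbf 1\pi')(g+h)-h\Big].$$

As in [4], Cauchy–Schwarz in row $i$ gives $|((P^t-\mathbf 1\pi')f)_i|\le d_{\chi^2}(p_i^t,\pi)\|f\|_\pi$ for any $f$. Thus

$$\|(P^t-\mathbf 1\pi')f\|_\pi\le ce^{-t/\tau^*}\|f\|_\pi.$$

Now (7) follows from (5) and $\sum_{t\ge1}e^{-t/\tau^*}\le\tau^*$. □

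## Appendix C: Proof of Theorem 4

Write $n=n_2$ and $W=\{n_1,\dots,n_1+n-1\}$. Probabilities and expectations are conditional on $\mathcal F_0$. Truncating the discounted sums after $k$ terms changes each coordinate of $\Delta$, and of $\bar\Delta$, by at most $BCe^{-\beta k}/(1-e^{-\beta})$.

Fix a coordinate. Let $Y_t$ be that coordinate of $\Delta_t^k$, and let $m$ be its stationary mean. Put

$$Z=\frac{\sum_{t\in W}(Y_t-m)}{L\sqrt{ns}},\qquad x=\frac{\epsilon\sqrt n}{L\sqrt s},\qquad y=\frac{\eta}{\sqrt{ns}}.$$

By a union bound over the coordinates, it suffices to show that $p=\Pr(|Z|\ge x)$ is at most $2e^{-x^2/4}+y/2$.

Let $m_t=\mathbb E[Y_t\mid\mathcal F_{\max(t-s,0)}]$. Mixing bounds $|m_t-m|$ by $Le^{-\lfloor s/\tau^*\rfloor}$ when $t\ge s$, and by $Le^{-\lfloor n_1/\tau^*\rfloor}$ for the fewer than $s$ other indices in $W$. Hence $\sum_{t\in W}|m_t-m|\le L\eta$.

Hoeffding's lemma [8] states that a centered variable $X$ with values in an interval of length $2L$ satisfies $\mathbb Ee^{bX}\le e^{b^2L^2/2}$ for all real $b$. Split $W$ into its residue classes $W_1,\dots,W_s$ modulo $s$. Along each class the variables $D_t=Y_t-m_t$ are martingale differences. Hölder's inequality, followed by successive conditional uses of the lemma, gives

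$$\mathbb E e^{b\sum_{t\in W}D_t}\le\prod_{j=1}^s\Big(\mathbb Ee^{bs\sum_{t\in W_j}D_t}\Big)^{1/s}\le e^{b^2snL^2/2}.$$

Therefore $\mathbb Ee^{aZ}\le e^{a^2/2+|a|y}\le e^{a^2+y^2/2}$. Markov's inequality with $a=\pm x/2$ gives $pe^{-y^2/2}\le2e^{-x^2/4}$. Since $p\le1$, and $1-e^{-v}\le2v/(2+v)$ for $v\ge0$,

$$p\le pe^{-y^2/2}+1-e^{-y^2/2}\le2e^{-x^2/4}+\frac{2y^2}{4+y^2}\le2e^{-x^2/4}+\frac y2.\qquad\square$$

## Appendix D: Counterexamples to the Printed Statements

The proofs above do not use this appendix.

All examples start from one model. The actions are $u=\pm1$, and

$$\mu(i,u,\theta)=\frac1{1+e^{-u(\theta_1+\dots+\theta_K)}},$$

so we may take $B=1$. From $i$, action $u$ leads to $i+u$ with probability $3/4$ and to $i-u$ with probability $1/4$. A move out of $\{1,\dots,N\}$ leaves the state unchanged. Unless stated otherwise, $K=1$, all holding times are 1, and $\nu=2$.

If $p$ is the probability of an upward move, then $\pi_i\propto(p/(1-p))^i$. We work at $\theta=0$, where $\pi$ is uniform and

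$$\frac{\partial\pi_i}{\partial\theta_k}=\frac{z_i}{2N},\qquad z_i=i-\frac{N+1}2.$$

Here $P$ is symmetric and tridiagonal with nonzero off-diagonal entries. Its eigenvalues are therefore distinct, and its eigenvectors may be chosen orthonormal. Let $(6)_{b,a}$ denote (6) with $b$ in place of $\sqrt K$ and $a$ in place of 2. The printed inequality is $(6)_{1,1}$.

**Example 1 (the factor $\sqrt K$):** Take $N=1$, any $K$, and $r(1,u)=u$, with $C=1$. Then $\nabla\pi'=0$, $\nabla_\beta J=\nabla J$ and $\|\nabla J\|=\sqrt K/2$. So $(6)_{b,a}$ forces $b\ge\sqrt K/4$.

**Example 2 (the factor 2):** Take $r(i,u)=z_i$ and $C=(N-1)/2$. With $\sigma^2=(N^2-1)/12$,

$$\nabla J=\sigma^2/2,\qquad\|\nabla\sqrt{\pi'}\|=\sigma/4,\qquad\|g\|_\pi=\sigma,\qquad\kappa_2(\Pi^{1/2}S)=1.$$

As $\beta\to\infty$, both $\gamma$ and $\lambda_1$ tend to 0, while $\nabla_\beta J$ stays bounded. So $(6)_{b,a}$ for all $\beta$ forces

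$$\sigma^2/2\le b(N-1)+a\sigma^2/4.$$

For $a=b=1$ this fails at $N=48$. For any fixed $b$ and any $a<2$, it fails for large $N$.

**Example 3 (unequal holding times):** Take $N=2$, holding times $(1,2)$, reward rates $(1,0)$ and $\nu=3$. Since $P=\mathbf 1\pi'$, the χ² condition holds with $c=\tau^*=1$. Solving (3) with $q=e^{-\beta}$ gives

$$\nabla J=-\frac18,\qquad\nabla_\beta J=\nabla\pi'J_\beta=-\frac18\Big(1+\frac q{2+q}\Big).$$

Thus $\nabla J-\gamma\nabla_\beta J\to1/24$ as $\beta\to0$, contrary to Theorem 1 of [1]. The right sides of Theorem 3 and inequality (A·2) of [1] tend to 0, so these fail as well.

**Example 4 (the integral description of $J_\beta$):** Take $N=2$ and $C=1$. In state 2, let the reward rate be $\alpha\in(0,1)$. In state 1, add an independent fair sign to the action and let the reward rate equal that sign. For the plus sign, the holding time is 1. For the minus sign, it is $T$ with probability $1/T$ and 0 otherwise. All mean holding times are 1, so $g=(0,\alpha)'$ and $\nabla J=\alpha/8$.

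Suppose that $J_\beta$ is replaced by the expected discounted integral $V$ of the reward rate. Let $\alpha\to0$ and $T\to\infty$, and write $q=e^{-\beta}$. The limiting values satisfy

$$V_1=\frac{1-q}{2\beta}+\frac{1+q}2\,\pi'V,\qquad V_2=q\,\pi'V.$$

Hence $\pi'V=1/(3\beta)$ and $\nabla_\beta J\to(V_2-V_1)/8=-(1-q)/(12\beta)$. Multiplying $(6)_{b,a}$ by $\nabla J$ and passing to the limit gives

$$\frac{\gamma(1-q)}{12\beta}\le2b(1-\gamma).$$

This is false for small $\beta$, whatever $a$ and $b$ are.

**Example 5 (dependence of the estimation bound on $\nu$):** Take $N=1$, $r\equiv1$, holding time $T$ and $\nu=T+1$. The $\nabla_t=\pm1/2$ are independent, so the process is 1-mixing and $\bar\Delta=\nabla_\beta J=0$. For odd $n_2$,

$$|\Delta|\ge\frac T{2n_2}-\frac1{2(1-e^{-\beta})}.$$

The probability in (8) therefore equals 1 once $T$ is large. The bound printed in Theorem 4 of [1] does not depend on $T$. It is less than 1 when $\epsilon=\beta=1$, $n_1=s$, $n_2=s^2$, and $s$ is large and odd.
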